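# Sharp Uniform Convergence Bounds for a Pool of Disparate Data Sources

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ben-David, Gehrke and Schuller studied classification from $n$ data sources, each of which encodes its examples by an unknown transformation from a known group. Their main theorem bounds the number of examples per source needed for uniform convergence. It applies when the group is finite, or when an index attached to its action on the hypotheses is small.

We prove a theorem that needs neither assumption. Let $D$ be the VC-dimension of the hypothesis class, let $d\ge2$ bound the growth exponent (in particular, it suffices to bound the VC-dimension) of its orbits, and put $q=n^{1/d}$. At constant confidence,
$$O\left(\frac d{\epsilon^2}+\frac{D\log(eq)}{\epsilon\log(1+q\epsilon)}\right)$$
examples per source suffice, for every group. This is optimal up to an absolute constant, simultaneously in all four parameters, whenever $d\le D\le(2q)^{2^d}$. A more general form of the bound sharpens all three cases of the original theorem. It is never worse in order than the bounds based on multitask VC-dimensions, and it can be smaller by a factor of order $1/\epsilon$.

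## 1. INTRODUCTION

Organizations that collect similar data seldom record it in the same way. Suppose that many clinics perform the same test, each with its own instruments and conventions. A predictor for one clinic has two ingredients: a rule that all clinics share, and a translation into the local conventions. One hopes that the clinics can divide the cost of learning the rule, so that each pays in full only for its own translation.

Ben-David, Gehrke and Schuller [6] formalized this hope and confirmed it under finiteness conditions. Their analysis, like its successors [5, 7], uses a general multitask bound that allows each task an unrelated input distribution. In their model, however, all sources have the same input distribution up to a change of representation. We show that this fact alone forces the cost to be shared, and we determine how quickly.

### 1.1 The Model

Let $\mathcal F$ be a group of bijections of a domain $\mathcal X$. Let $\mathbb H$ be a class of binary functions, identified with sets, that is closed under $h\mapsto h\circ f$ for $f\in\mathcal F$. Write $h\sim h'$ if $h'=h\circ f$ for some $f\in\mathcal F$, and write $[h]$ for the equivalence class, or orbit, of $h$.

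Fix a distribution $P$ on $\mathcal X\times\{0,1\}$ and unknown $f_1,\dots,f_n\in\mathcal F$. Let $P_i$ be the law of $(f_i(x),y)$ for $(x,y)\sim P$. The sources supply independent samples $S_i\sim P_i^m$. With $Er$ and $\hat{Er}$ denoting true and empirical error, the quantity bounded in [6, Theorem 4.9] is
$$\Delta=\sup_{h_1\sim\dots\sim h_n}\left|\frac1n\sum_{i=1}^n\Big(Er^{P_i}(h_i)-\hat{Er}^{S_i}(h_i)\Big)\right|.$$

Let $\Pi_C(s)$ be the largest number of traces of a class $C$ on $s$ points. We assume that $\mathbb H$ has VC-dimension at most $D$, and that $d\ge2$ is an integer such that every equivalence class $C$ satisfies
$$\Pi_C(s)\le(es/d)^d\qquad\text{for all }s\ge d.\tag{G}$$
By Sauer's lemma, (G) holds if these classes have VC-dimension at most $d$. It is the only consequence of that assumption used in [6].

Logarithms are natural, and $\lesssim$, $\gtrsim$, $\asymp$ hide absolute constants. As in [6], we assume the usual measurability conditions.

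### 1.2 Results

For $0<\epsilon\le1$ put
$$q=n^{1/d},\qquad \psi=\psi(q,\epsilon)=\frac{\log(eq)}{\epsilon\log(1+q\epsilon)}.$$
We always have $1/\epsilon\le\psi\le2/\epsilon^2$. Moreover, $\psi\asymp\log(eq)/(q\epsilon^2)$ for $q\le1/\epsilon$, and $\psi\asymp1/\epsilon$ for $q\ge1/\epsilon^2$.

Table 1 lists consequences of our main result, Theorem 4.4. Each entry is a value of $m$ that ensures $\Delta\le\epsilon$ with probability $1-\delta$. Constants and the common term $\log(2/\delta)/(n\epsilon^2)$ are omitted.

| Assumption | Theorem 4.9 of [6], for large enough $n$ | This paper, for every $n$ |
|---|---|---|
| only $d$ and $D$ | no bound | $d/\epsilon^2+D\psi$ |
| $\mathcal F$ finite | $\log\lvert\mathcal F\rvert\,\log(1/\epsilon)/\epsilon^2$ | $(d+D/n)/\epsilon^2+\psi\log\lvert\mathcal F\rvert$ |
| index, or generalized index, $k$ | $(d\log d+\frac{\log k}n)\log(1/\epsilon)/\epsilon^2$ | $(d+\frac{\log k}n)/\epsilon^2$ |

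*Table 1: Examples per source.*

The terms containing $\psi$ are the new ones. The last row can also be obtained by combining Lemma 4.1 with known techniques. Theorem 2.1 shows that the first row is tight for $d\le D\le(2q)^{2^d}$, a range that includes all $d\le D\le n^2$. Theorem 4.6 shows that some such ceiling on $D$ is necessary, because a faster rate holds for much larger $D$.

The upper bound rests on one observation. Under a common input distribution, any $n$ equivalent hypotheses fall into $(O(1)/\eta)^d$ clusters of radius $\eta$. At resolution $\eta$ there are therefore only that many distinct tasks, however large $n$ is.

Section 2 proves the lower bound with a concrete example. Section 3 collects tools, and Section 4 proves the upper bounds. Sections 5 and 6 discuss earlier work and remaining questions.

## 2. OVERFITTING SHIFTED DATA SETS

Let $B$ be a finite set, let $\mathcal X=B\times\mathbb Z$, and let $\mathcal F$ consist of the shifts of the second coordinate. Call each $B\times\{l\}$ a *layer*. Given a collection $\mathcal T$ of $n$-tuples $c=(c_1,\dots,c_n)$ of subsets of $B$, assign a different power of two $w(c,i)$ to each pair $(c,i)$. Let $\mathbb H$ consist of all shifts of the sets
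$$h_c=\bigcup_{i\le n}c_i\times\{w(c,i)\},\qquad c\in\mathcal T.$$
This class has two useful properties.

* **(L1)** The traces of $[h_c]$ on any one layer are $\emptyset,c_1,\dots,c_n$.
* **(L2)** Two points in different layers lie together in at most one member of $\mathbb H$.

For (L2), a nonzero difference of two powers of two determines both of them, so the two points determine $c$ and the shift. By (L2), a shattered set of three or more points lies in one layer. Thus $\mathbb H$ has VC-dimension at most $\max\{2,\max_{c,i}|c_i|\}$.

**Theorem 2.1.** *There are absolute constants $c_0,\epsilon_0>0$ with the following property. Let $2\le d\le D\le(2q)^{2^d}$, let $\epsilon\le\epsilon_0$, and let*
$$m<c_0\left(d/\epsilon^2+D\psi\right).$$
*Then there are a class of the above form, with VC-dimension at most $D$ and satisfying (G), and a distribution $P$, for which $\Pr(\Delta>\epsilon)\ge1/12$.*

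We need a balls-in-bins estimate. Throw $m$ balls uniformly into $r$ blocks of $Q$ cells each, and give each ball an independent fair sign. Let $G(z)$ be the sum of the signs in cell $z$. Put $g(m)=\mathbb E\max_zG(z)^+$, where $z$ ranges over one block.

**Lemma 2.2.** *For a small enough $\epsilon_0$, if $\epsilon\le\epsilon_0$ and $r\,g(m)/m\le8\epsilon$, then $m\gtrsim r\,\psi(Q,\epsilon)$.*

PROOF. The function $\max_zG(z)^+$ is convex and positively homogeneous. By Jensen's inequality, $g(m)$ is therefore nondecreasing and $g(m)/m$ is nonincreasing. Hence replacing $m$ by a Poisson number of balls with mean $m$ at most doubles the expectation.

Put $x=m/r$ and $\kappa=x/Q$. In the Poisson model the $G(z)$ are independent. For any integer $k\ge1$, each is a sum of $k$ independent copies of a symmetric integer variable $G'$ with
$$\mathbb EG'^2=\tau=\kappa/k,\qquad \mathbb EG'^4=3\tau^2+\tau.$$
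The Paley–Zygmund inequality for $G'^2$ gives $\Pr(G'\ge\max\{1,\sqrt\tau/2\})\ge1/(11(1+1/\tau))$. Therefore
$$\Pr\big(G(z)\ge\max\{k,\sqrt{k\kappa}/2\}\big)\ge\big(11(1+k/\kappa)\big)^{-k}.$$

When $x\ge1$, take the largest $k$ for which the right side is at least $1/(22Q)$. Such a $k$ exists because $k=1$ qualifies. Independence of the $Q$ cells gives
$$g(m)\gtrsim\max\{k,\sqrt{k\kappa}\}.$$
In particular $g(r)\gtrsim1$. Since $g(m)/m$ is nonincreasing, the hypothesis of the lemma rules out $x<1$ when $\epsilon_0$ is small.

Now $g(m)\le8\epsilon x$ gives $k\lesssim\epsilon x\min\{1,\epsilon Q\}$ and $k/\kappa\lesssim\epsilon Q$. By the maximality of $k$,
$$\log(eQ)\lesssim k\log(e+k/\kappa)\lesssim\epsilon x\min\{1,\epsilon Q\}\log(e+\epsilon Q)\lesssim\epsilon x\log(1+\epsilon Q).\quad\square$$

PROOF OF THEOREM 2.1. Let $Q=\lceil8q\rceil$ and $B=[D]\times[Q]$, viewed as $D$ blocks. Define
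$$\beta(s)=\tfrac12\,s\,(e/d)^d\max\{s,3d\}^{d-1}.$$
Let $\mathcal T$ consist of the tuples in which each $c_i$ has at most one point per block, and
$$\#\{i:|c_i\cap A|>d\}\le\beta(|A|)\qquad\text{for every }A\subseteq B.\tag1$$
The resulting $\mathbb H$ has VC-dimension at most $D$.

*Step 1: condition (G) holds.* For $d\le s\le3d$ we have $2^s\le(es/d)^d$. So take $s>3d$ points, with $s_l$ of them in layer $l$.

By (L2), the traces of $[h_c]$ that meet two layers are no more numerous than the pairs of points in different layers. Together with the single-layer traces of size at most $d$, they number at most
$$\sum_{i\le d}\binom si\le\frac32\,\frac{s^d}{d!}\le\frac12(es/d)^d.$$
By (L1) and (1), there are at most $\sum_l\beta(s_l)$ other traces. Since $\beta(s)/s$ is nondecreasing, this sum is at most $\beta(s)=\frac12(es/d)^d$.

*Step 2: a random tuple is likely to lie in $\mathcal T$.* Let each $c_i$ take one uniform point from every block, all choices being independent. Fix $A$ of size $s$. Condition (1) can fail only if $s>d$ and $\beta=\beta(s)<n$. In that case $y=es/d$ satisfies $y^d\le2\beta<2q^d$.

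Put $Y=\max\{y,3e\}$, so that $3e\le Y\le4Q$. Each $c_i$ meets $A$ in more than $d$ points with probability at most $p=(y/Q)^{d+1}$, and
$$\frac{enp}\beta\le2e\left(\frac qQ\right)^d\frac yQ\le\frac Y{11Q}.$$
By the Chernoff bound, (1) fails at $A$ with probability at most $(Y/(11Q))^\beta$.

We have $\beta/s=eY^{d-1}/(2d)$, and $Y^{d-1}\log(11Q/Y)$ is increasing on $[3e,4Q]$. So this probability is at most $Q^{-\gamma s}$, where $\gamma=(3e)^d/(6d)\ge2^d+1$. A union bound over $A$ gives a total failure probability of at most
$$\sum_{s\ge3}(DQ)^sQ^{-\gamma s}\le\sum_{s\ge3}\big(D/Q^{2^d}\big)^s\le\sum_{s\ge3}4^{-4s}<\frac14.$$

*Step 3: overfitting.* Let every $f_i$ be the identity. Let $P$ be uniform on layer $0$, with fair independent labels, so that every hypothesis has true error $1/2$. Let $G_i(z)$ be the number of ones minus the number of zeros observed at $z$ in $S_i$. Set
$$\Gamma=\frac1{nm}\sum_{i\le n}\ \sum_{\text{blocks}}\ \max_{z\in\text{block}}G_i(z)^+.$$
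Let $\tilde c_i$ contain one maximizer of $G_i$ from each block, with ties broken uniformly at random.

Permute the cells of each block, separately for each source. These permutations preserve the law of the data, leave $\Gamma$ unchanged, and act transitively on the possible values of $\tilde c$. Hence $\tilde c$ has the law considered in Step 2 and is independent of $\Gamma$.

Suppose $\tilde c\in\mathcal T$. Deleting from each $\tilde c_i$ the points with $G_i\le0$ gives a tuple $c\in\mathcal T$. By (L1), $[h_c]$ realizes both $c$ and $(\emptyset,\dots,\emptyset)$ on layer $0$. Their average empirical errors differ by $\Gamma$, so $\Delta\ge\Gamma/2$. It follows that
$$\mathbb E\Delta\ge\mathbb E\Gamma/4=D\,g(m)/(4m).$$
By Lemma 2.2, $\mathbb E\Delta\le2\epsilon$ forces $m\gtrsim D\psi(Q,\epsilon)\asymp D\psi$.

For a second instance, take $d$ blocks of one cell each and let $\mathcal T$ contain all tuples. Here $\mathbb H$ has VC-dimension at most $d$. The same argument shows that $\mathbb E\Delta\le2\epsilon$ forces $m\gtrsim d\,\psi(1,\epsilon)\ge d/\epsilon^2$. For small $c_0$, one of the two instances therefore has $\mathbb E\Delta>2\epsilon$.

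*Step 4: from expectation to probability.* Khintchine's inequality, applied to one fixed tuple, gives $(\mathbb E\Delta)^2\ge1/(8nm)$. Changing one example changes $\Delta$ by at most $1/(nm)$, so the Efron–Stein inequality gives $\operatorname{Var}\Delta\le1/(4nm)\le2(\mathbb E\Delta)^2$. By Paley–Zygmund, $\Pr(\Delta>\mathbb E\Delta/2)\ge1/12$. □

**Remark 2.3.** If $D\le n^2$, the equivalence classes can also be given VC-dimension at most $d+3$. Put $t=d+4$. Exclude from $\mathcal T$ every tuple for which some $t$-set $A$ admits distinct indices $i_J$ with $J\subseteq c_{i_J}$, one for each $J\subseteq A$ of size greater than $d$. No class then shatters $t$ points, and $\mathcal T$ is still closed under deleting points. The extra failure probability in Step 2 is at most
$$(DQ)^t\prod_JnQ^{-|J|}\le Q^{(2d+1)t-\binom t3-2\binom t2-3t-4}\le Q^{-4}.$$
So if one measures the classes by their VC-dimension $d'\ge5$, the upper bound has $q=n^{1/d'}$ and the lower bound has $q=n^{1/(d'-3)}$.

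## 3. BACKGROUND

The standard concentration and maximal inequalities that we use can be found in [8].

### 3.1 Growth and Packing

We use the one-inclusion theorem [13]. For a class of VC-dimension $v$ there is a rule with the following guarantee. Given $s$ independent points from any distribution $\mu$, labeled by any member of the class, it outputs a classifier of expected error at most $v/(s+1)$.

The next lemma is Haussler's packing lemma [12] in its growth-function form (see [15]). We include a proof to fix the dependence on $d$.

**Lemma 3.1.** *Let $C$ satisfy (G), and let $0<\eta\le1$. A subset of $C$ whose pairwise distances $\mu(c\ne c')$ are at least $\eta$ has at most $(66/\eta)^d$ elements.*

PROOF. Since $2^{4d}>(4e)^d$, the VC-dimension of $C$ is less than $4d$. Take $s=\lceil16d/\eta\rceil$. By Markov's inequality, the rule learns each member with error below $\eta/2$ with probability at least $1/2$. Given a finite separated subset, some sample therefore does this for at least half of its members. These members have distinct traces on that sample. So the subset has at most $2(17e/\eta)^d\le(66/\eta)^d$ elements. □

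### 3.2 Sets of Small Probability

The following Poisson-type estimate uses the device of an enlarged ghost sample [9]. Related estimates appear in [11].

**Lemma 3.2.** *Let $z_1,\dots,z_N$ be independent. Let $\mathcal G$ be a class of binary functions with $\frac1N\sum_l\mathbb Eu(z_l)\le\eta$ for all $u\in\mathcal G$. For every integer $M\ge8$,*
$$\mathbb E\sup_{u\in\mathcal G}\frac1N\sum_lu(z_l)\le\frac2{\log M}\left(M\eta+\frac{\log\Pi_{\mathcal G}(NM)}N\right).$$

PROOF. Form a table whose row $l$ holds $M$ independent copies of $z_l$. Obtain the sample by choosing one entry uniformly from each row. Let $K(u)$ be the sum of $u$ over the chosen entries, and let $Y(u)$ be its sum over the whole table.

Conditionally on the table, $\mathbb EM^{K(u)}\le e^{Y(u)}$. Summing over the traces of $\mathcal G$ on the table and applying Jensen's inequality gives
$$\mathbb E\sup_u\big(K(u)\log M-Y(u)\big)\le\log\Pi_{\mathcal G}(NM).$$
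Conditionally on the chosen entries, $Y(u)-K(u)$ has mean at most $MN\eta$. The left side is therefore at least $(\log M-1)\,\mathbb E\sup_uK(u)-MN\eta$. Finally, $\log M-1\ge\frac12\log M$. □

### 3.3 Multitask Dimensions

Let $T_j$ be the class of functions $t(i,x)=h_i(x)$ on $[j]\times\mathcal X$ with $h_1\sim\dots\sim h_j$. Let $V(j)$ be its VC-dimension. Aliakbarpour et al. [1] show that the VC-dimension of such a composite class governs multitask learning with arbitrary task distributions. The resulting bound is of order $V(n)/(n\epsilon^2)$ examples per task.

Baxter's dimension $d_{\mathbb H}(n)$ [4], used in [6], is the largest $s$ such that $T_n$ shatters a set with $s$ points in every row. The two are related by
$$n\,d_{\mathbb H}(n)\le V(n)<2n\,(d_{\mathbb H}(n)+1).\tag2$$
For the second inequality, let $s=\lfloor V(n)/(2n)\rfloor$ and suppose $s\ge1$. Cut the rows of a largest shattered set into pieces of $s$ points, discarding fewer than $s$ points per row. At least $n$ pieces remain. They witness $d_{\mathbb H}(n)\ge s$, because a tuple may repeat a hypothesis.

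## 4. GENERALIZATION BOUNDS FOR ARBITRARY GROUPS

Apply $f_i^{-1}$ to the inputs of source $i$, and replace $h_i$ by $h_i\circ f_i$. This leaves $\Delta$ unchanged. We may therefore assume that all sources have the same input marginal $\mu$. Our bounds on $\Delta$ use nothing else about the sources, so they also hold when the conditional distributions of the labels differ arbitrarily.

Earlier bounds use the multitask dimension at $n$ tasks only. Ours uses its values at smaller numbers of tasks as well. Throughout, $a,b\ge0$ are any numbers with
$$V(j)\le a+bj\qquad(1\le j\le n).\tag3$$

| Symbol | Meaning |
|---|---|
| $N$ | total sample size $nm$ |
| $W$ | $3nd+a+bn$, an upper bound on $V(n)$ |
| $Z(t)$ | average true error minus average empirical error of $t\in T_n$ |
| $\rho(t,t')$ | $\frac1n\sum_i\mu\big(t(i,\cdot)\ne t'(i,\cdot)\big)$ |
| $L(\eta)$ | logarithm of twice the least size of an $\eta$-cover of $(T_n,\rho)$ by its own members |

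*Table 2: Notation.*

### 4.1 Dimensions and Covering Numbers

Let $\phi(n)$ be the generalized index of [6, Definition 4.7]. We need only one of its properties: on any $n$ rows of at most $\text{VC-dim}(\mathbb H)$ points each, at most $\phi(n)$ equivalence classes suffice to produce all traces of $T_n$.

**Lemma 4.1.** *Condition (3) holds with each of the following choices of $(a,b)$.*

1. *$(0,D)$ and $(V(n),0)$, in all cases.*
2. *$(4D,\ 3\log|\mathcal F|)$ and $(6D\log(4|\mathcal F|),\ 8d)$, if $\mathcal F$ is finite.*
3. *$(3\log k,\ 4d)$, if $k$ is the number of equivalence classes or $k=\phi(n)$.*

PROOF. Each row of a shattered set is shattered by $\mathbb H$, and $V$ is nondecreasing. This gives part 1.

Since $ex\le e^x$, a class obeying (G) with exponent $v$ has $\Pi(Ks)\le(4K)^ve^{s/4}$ for all integers $K\ge1$ and $s\ge0$. Let $T_j$ shatter a set of $s$ points. A single equivalence class produces at most $4^{jd}e^{s/4}$ traces on it. Thus $2^s\le k\,4^{jd}e^{s/4}$, which gives part 3.

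For finite $\mathcal F$, choose the $j$ transformations first and then $h$. This gives $2^s\le|\mathcal F|^j4^De^{s/4}$. Alternatively, the trace of $h$ on the at most $s|\mathcal F|$ images of the points determines the traces of $[h]$. This gives $2^s\le(4|\mathcal F|)^D4^{jd}e^{s/2}$. Taking logarithms proves part 2. □

The next lemma is where the common marginal is used.

**Lemma 4.2.** *For $0<\eta\le1$,*
$$\frac{L(\eta)}n\le\left(3d+\frac an+b\min\left\{1,\Big(\frac{132}{q\eta}\Big)^d\right\}\right)\log\frac{132}\eta.$$

PROOF. Put $j=\min\{n,\lfloor(132/\eta)^d\rfloor\}$. Given $t=(h_1,\dots,h_n)\in T_n$, choose a maximal $(\eta/2)$-separated subset of its components under $\mu$. The components lie in one equivalence class, so by Lemma 3.1 this subset has at most $j$ members. List it, with repetitions if needed, as $u=(u_1,\dots,u_j)\in T_j$. By maximality there is a map $\sigma:[n]\to[j]$ such that $u^\sigma=(u_{\sigma(1)},\dots,u_{\sigma(n)})$ is within $\eta/2$ of $t$.

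Fix $\sigma$, and let $\nu$ be the image under $\sigma$ of the uniform distribution on $[n]$. Then $\rho(u^\sigma,u'^\sigma)$ is the distance between $u$ and $u'$ under $\nu\times\mu$. Apply Lemma 3.1 to $T_j$ with exponent $V(j)+2$. It shows that $\{u^\sigma:u\in T_j\}\subseteq T_n$ has an $(\eta/2)$-cover of size at most $(132/\eta)^{V(j)+2}$.

There are $j^n\le(132/\eta)^{nd}$ maps $\sigma$. Hence $L(\eta)\le(nd+V(j)+3)\log(132/\eta)$. Now use (3) and $n=q^d$. □

We turn covers into deviation bounds by chaining [10]. Write
$$R(\eta,\eta')=\sqrt{\eta L(\eta')/N}+L(\eta')/N.$$
A *dyadic* scale is one of $1,\frac12,\frac14,\dots$.

**Lemma 4.3.** *If $N\ge W$, $0<\epsilon\le1$, and $M\ge8$ is an integer, then*
$$\mathbb E\Delta\lesssim\sum_{\text{dyadic }\eta\ge\epsilon}R(\eta,\eta)+R(\epsilon,\epsilon/M)+\epsilon+\frac{W\log(eNM/W)}{N\log M}.$$

PROOF. Approximate each $t$ successively in minimal covers at the dyadic scales $\eta\ge\epsilon$, and finally at scale $\epsilon/M$. The first cover is a single point, which contributes at most $N^{-1/2}$.

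The increment $Z(t)-Z(t')$ is a sum of independent centered terms bounded by $2/N$, and its variance is at most $\rho(t,t')/N$. The links into a dyadic scale $\eta$ have length at most $3\eta$ and number at most $e^{2L(\eta)}$. By the maximal form of Bernstein's inequality, they contribute $O(R(\eta,\eta))$. The links into the last cover have length at most $3\epsilon$, and likewise contribute $O(R(\epsilon,\epsilon/M))$.

It remains to treat pairs with $\rho(t,t')\le\epsilon/M$. For these, $|Z(t)-Z(t')|$ is at most $\epsilon/M$ plus the empirical frequency of the event $t\ne t'$. By Sauer's lemma, these events have at most $(eNM/W)^{2W}$ traces on $NM$ points. Lemma 3.2 gives the last two terms. □

### 4.2 Main Results

**Theorem 4.4.** *There is an absolute constant $C$ with the following property. Let $\mathcal F$ be any group, assume (G) and (3), and let $n\ge1$ and $0<\epsilon,\delta\le1$. If*
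$$m\ge C\left[\frac1{\epsilon^2}\left(d+\frac{a+\log(1/\delta)}n\right)+\frac{b\,\log(e\,n^{1/d})}{\epsilon\log(1+\epsilon\,n^{1/d})}\right],$$
*then with probability at least $1-\delta$, all equivalent $h_1,\dots,h_n\in\mathbb H$ satisfy*
$$\left|\frac1n\sum_{i=1}^nEr^{P_i}(h_i)-\frac1n\sum_{i=1}^n\hat{Er}^{S_i}(h_i)\right|\le\epsilon.$$

PROOF. We first show that $\mathbb E\Delta\lesssim\epsilon$ whenever
$$m\ge3\left[(d+a/n)/\epsilon^2+b\psi\right].\tag4$$
Put $\ell=\log(e/\epsilon)\le1/\epsilon$ and $M=8+\lceil\min\{\sqrt{q\epsilon},1/\epsilon\}\rceil$. We use two elementary estimates:
$$\psi\ge\frac{\log(eq)}{q\epsilon^2}\ge\frac\ell\epsilon\min\Big\{1,\frac1{q\epsilon}\Big\},\tag5$$
$$2\psi\ge x_0:=\max\Big\{\frac1\epsilon,\frac\ell{\epsilon\log M}\Big\}.\tag6$$
For (5), use $\log(1+x)\le x$, together with the facts that $\log(eq)$ increases and $\log(eq)/q$ decreases on $q\ge1$. For (6), recall that $\psi\ge1/\epsilon$, and distinguish three cases.

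* If $q\epsilon\le1$, use (5).
* If $1<q\epsilon\le\epsilon^{-2}$, use $\log(eq)\ge\ell$ and $1+q\epsilon\le M^2$.
* If $q\epsilon>\epsilon^{-2}$, use $\ell\le2\log M$.

We now bound the terms of Lemma 4.3.

*The last term.* By (4) and (6), $x=N/W\ge\min\{\epsilon^{-2},3\psi\}\ge x_0\ge1$. The function $\log(exM)/x$ decreases for $x\ge1$, and $\log(ex_0)\le2\ell$. The last term is therefore at most
$$\frac1{x_0}+\frac{2\ell}{x_0\log M}\le3\epsilon.$$

*The finest cover.* We have $M\le10/\epsilon$, and $M\le10\sqrt{q\epsilon}$ when $q\epsilon\ge1$. Since $d\ge2$, Lemma 4.2 together with (4) and (5) gives
$$\frac{L(\epsilon/M)}N\lesssim\frac\ell m\left(d+\frac an+b\min\Big\{1,\frac1{q\epsilon}\Big\}\right)\lesssim\epsilon.$$
Hence $R(\epsilon,\epsilon/M)\lesssim\epsilon$. It also follows that $L(\eta)/N\lesssim\eta$ for every $\eta\ge\epsilon$. At these scales, therefore, $R(\eta,\eta)\lesssim\sqrt{\eta L(\eta)/N}$.

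*The sum.* By Lemma 4.2 and $d\ge2$, the sum is at most a constant times
$$\sqrt{\frac{d+a/n}m}+\sqrt{\frac bm}\sum_{\text{dyadic }\eta}\sqrt{\eta\log(132/\eta)}\,\min\Big\{1,\frac1{q\eta}\Big\}.$$
The summands decay geometrically on both sides of $\eta=1/q$, so they total $O(\sqrt{\log(eq)/q})$. By (4) and (5), the whole expression is $O(\epsilon)$.

This proves $\mathbb E\Delta\lesssim\epsilon$. Concavity of the logarithm gives $\psi(q,\epsilon/K)\le K^2\psi(q,\epsilon)$ for $K\ge1$. So a large enough $C$ ensures $\mathbb E\Delta\le\epsilon/2$. Finally, McDiarmid's inequality gives
$$\Delta\le\mathbb E\Delta+\sqrt{\log(1/\delta)/(2nm)}$$
with probability at least $1-\delta$. □

The theorem also covers sources with *at least* $m$ examples. Averaging over subsamples of size $m$ shows that extra examples cannot increase $\mathbb E\Delta$, and the concentration step still applies.

Lemma 4.1 now yields Table 1. The choice $(a,b)=(V(n),0)$, together with (2), shows that the theorem is never worse in order than the bounds of Section 3.3.

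It can be much better. In the construction of Section 2, take $B=[n]\times[D]$ and all tuples with $c_i\subseteq\{i\}\times[D]$. The sets in each tuple are disjoint, so (G) holds with $d=2$. On the other hand, $d_{\mathbb H}(n)=V(n)/n=D$. Bounds based on these dimensions, including those of [6], ask for at least order $D/\epsilon^2$ examples per source. For $n\ge\epsilon^{-4}$ and constant $\delta$, Theorem 4.4 asks for $O(1/\epsilon^2+D/\epsilon)$.

As in [7], the averaged statement yields a guarantee for each source in the model of Section 1.1.

**Corollary 4.5.** *Under the conditions of Theorem 4.4, choose an equivalence class $\hat C$ that minimizes $\frac1n\sum_i\min_{h\in\hat C}\hat{Er}^{S_i}(h)$. With probability at least $1-\delta$, every source $i$ satisfies*
$$\inf_{h\in\hat C}Er^{P_i}(h)\le\inf_{h\in\mathbb H}Er^{P_i}(h)+2\epsilon.$$

PROOF. For each equivalence class, the infimum of $Er^{P_i}$ over the class does not depend on $i$. When $\Delta\le\epsilon$, this common value is within $\epsilon$ of the quantity being minimized. □

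Our last result shows that the dependence on $n$ becomes nearly $1/n$ when $D$ is very large.

**Theorem 4.6.** *Assume (G), let $D\ge2$, and put $d^*=16^d$. Uniformly over $\mathbb H$, $\mathcal F$ and $P$,*
$$\limsup_{m\to\infty}\ m\,(\mathbb E\Delta)^2\lesssim(n+1)^{d^*}+\frac{d^*D\log^4(d^*n)}n.$$

PROOF. For $t\in T_n$ let $U_t=\{t(\cdot,x):x\in\mathcal X\}\subseteq\{0,1\}^n$. The dual of a class of VC-dimension $v$ has VC-dimension less than $2^{v+1}$ [3], and here $v<4d$. So $U_t$ has VC-dimension less than $d^*$ and at most $(n+1)^{d^*}$ elements. There are at most $2^{n(n+1)^{d^*}}$ such sets $U$.

Fix $U$. The symmetric differences of its members have VC-dimension $O(d^*)$. By the $\epsilon$-net theorem [14], there is a nonempty $I\subseteq[n]$ of size $O(d^*\eta^{-1}\log(e/\eta))$ such that members of $U$ agreeing on $I$ differ in at most $\eta n/2$ coordinates.

Cover $\mathbb H$ by $\mu$-balls of radius $\eta/(4|I|)$, using Lemma 3.1 with exponent $D$. Suppose that $U_t=U_{t'}=U$, and that for each $i\in I$ the $i$th components of $t$ and $t'$ share a ball. Then $t(\cdot,x)$ and $t'(\cdot,x)$ agree on $I$ outside a set of $\mu$-measure at most $\eta/2$, so $\rho(t,t')\le\eta$. Thus
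$$L(\eta)\lesssim n(n+1)^{d^*}+d^*D\,\eta^{-1}\log^2(d^*n)\qquad(\eta\ge1/n).$$
For $\eta<1/n$, Lemma 4.2 with $(a,b)=(0,D)$ gives $L(\eta)\lesssim n(d+D)\log(e/\eta)$. Together these bounds give
$$\sum_{\text{dyadic }\eta}\sqrt{\eta L(\eta)/n}\lesssim(n+1)^{d^*/2}+\sqrt{d^*D/n}\,\log^2(d^*n).$$
Apply Lemma 4.3 with $\epsilon=m^{-2/3}$ and $M=8$. All its remaining terms are $o(m^{-1/2})$. □

For fixed $d$, large $n$ and $D\ge(n+1)^{d^*+1}$, this coefficient of $1/\epsilon^2$ is of smaller order than $D\log(eq)/q$. The formula of Theorem 2.1 therefore stops being tight at some $D=n^{2^{\Theta(d)}}$.

## 5. RELATED WORK

The model and the theorem we improve are due to Ben-David, Gehrke and Schuller [6], who build on Baxter [4]. Ben-David and Schuller [7] and Ben-David and Borbely [5] obtained guarantees for individual tasks, again in terms of $d_{\mathbb H}(n)$. The argument of Corollary 4.5 is theirs.

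The closest later result that we know is the characterization of distribution-free multitask learning by Aliakbarpour et al. [1]. Its lower bound lets different tasks concentrate on different sets of points. Related input distributions remove that freedom, which is why Theorem 4.4 can fall below $V(n)/(n\epsilon^2)$. The same paper also studies metalearning, where the goal is to select a representation for future tasks and the error of each fitted classifier need not be estimated accurately.

Our tools are classical: packing [12, 13], chaining [10], and enlarged ghost samples [9]. Sparse set systems with many subfamilies of small VC-dimension, as in Section 2, have been used in counting arguments, for example by Alon, Moran and Yehudayoff [2]. The contributions here are the reduction to fewer tasks at each scale, the resulting rate $\psi$, and the matching construction.

## 6. CONCLUSIONS

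Pooling transformed sources reduces the cost of uniform convergence for every group of transformations. The price of each of the $D$ shared dimensions falls from $1/\epsilon^2$ to $1/\epsilon$ as $n^{1/d}$ grows from $1$ to $1/\epsilon^2$. For $d\le D\le(2n^{1/d})^{2^d}$, the function $\psi$ describes this entire transition in the worst case, up to absolute constants.

Several questions remain. For larger $D$ we have a better upper bound but not the exact rate. If equivalence classes are measured by VC-dimension instead of (G), Remark 2.3 leaves a gap between the exponents $1/d$ and $1/(d-3)$. Finally, our lower bound concerns uniform convergence, the subject of the original theorem, and does not exclude learning rules that succeed with fewer examples by other means.

## 7. REFERENCES

[1] M. Aliakbarpour, K. Bairaktari, G. Brown, A. Smith, N. Srebro, and J. Ullman. Metalearning with very few samples per task. In *COLT*, 2024. arXiv:2312.13978.

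[2] N. Alon, S. Moran, and A. Yehudayoff. Sign rank versus VC dimension. In *COLT*, 2016.

[3] P. Assouad. Densité et dimension. *Annales de l'Institut Fourier*, 33(3):233–282, 1983.

[4] J. Baxter. A model of inductive bias learning. *Journal of Artificial Intelligence Research*, 12:149–198, 2000.

[5] S. Ben-David and R. Schuller Borbely. A notion of task relatedness yielding provable multiple-task learning guarantees. *Machine Learning*, 73:273–287, 2008.

[6] S. Ben-David, J. Gehrke, and R. Schuller. A theoretical framework for learning from a pool of disparate data sources. In *KDD*, 2002.

[7] S. Ben-David and R. Schuller. Exploiting task relatedness for multiple task learning. In *COLT*, 2003.

[8] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[9] L. Devroye. Bounds for the uniform deviation of empirical measures. *Journal of Multivariate Analysis*, 12:72–79, 1982.

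[10] R. M. Dudley. Central limit theorems for empirical measures. *Annals of Probability*, 6:899–929, 1978.

[11] E. Giné and V. Koltchinskii. Concentration inequalities and asymptotic results for ratio type empirical processes. *Annals of Probability*, 34:1143–1216, 2006.

[12] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory, Series A*, 69:217–232, 1995.

[13] D. Haussler, N. Littlestone, and M. K. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. *Information and Computation*, 115:248–292, 1994.

[14] D. Haussler and E. Welzl. $\epsilon$-nets and simplex range queries. *Discrete & Computational Geometry*, 2:127–151, 1987.

[15] J. Matoušek. *Geometric Discrepancy*. Springer, 1999.
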